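# The optimal rate in the joint CLT for UCB data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Berry–Esseen theorem for the joint law of the numbers of pulls and the sample means in a $K$-armed bandit run by a UCB algorithm. It holds uniformly over bounded gaps and needs only third moments. It implies the two-armed joint CLT of Chen and Lu (2025) and the $K$-armed extension that they left open. For UCB1 with 1-sub-Gaussian rewards, the Kolmogorov distance to the Gaussian approximation has order exactly $1/\sqrt{\log T}$ in every gap regime. When the exploration level is held constant over the horizon, we determine the order of this distance for every sufficiently large level, under third moments alone. The proof rests on an exact identity for the fixed point of a random contraction.

*Key words:* multi-armed bandit, UCB, sample adaptivity, joint CLT, Berry–Esseen bound, pseudo-regret

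## 1 Introduction

A bandit algorithm uses the rewards it has seen to decide how many more to collect from each arm, so sample sizes and sample means are dependent. For the UCB1 algorithm of Auer et al. (2002) and its relatives, this dependence disappears at first order. The numbers of pulls obey a law of large numbers, and the sample means are asymptotically normal (Kalvit and Zeevi 2021; Khamaru and Zhang 2024; Han et al. 2024). At second order, Fan and Glynn (2022) prove a CLT for the numbers of pulls when the gaps are fixed and positive. Chen and Lu (2026) study the worst-case variability of these numbers.

Chen and Lu (2025) describe the dependence itself. Their main theorem is a joint CLT for the numbers of pulls and the sample means of two sub-Gaussian arms, in every gap regime. They also write down a $K$-armed version and leave its proof for arbitrary gaps open. Their simulations suggest slow convergence, but the theorem gives no rate.

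The closest quantitative results concern sample means.

- Han et al. (2024, Theorem 4.2) treat Gaussian rewards and a constant exploration level, and allow $K$ to grow. For fixed $K$ and the level $\sqrt{2\log T}$, their Kolmogorov bound for one standardized mean has order $(\log\log T/\log T)^{1/6}$.
- Wang et al. (2026) find the leading bias of the sample means when the gaps are fixed. For a tied optimal arm they also give a Berry–Esseen-type bound. With Gaussian rewards they show that one-sided tests are distorted at order $1/\sqrt{\log T}$.
- Halder et al. (2026) prove a quantitative CLT for a different, regularized algorithm.

To our knowledge, no rate was known for the joint law, even with two arms.

**The problem (informal).** At time $s$, generalized UCB1 pulls the arm that maximizes $\bar\mu_{i,s-1}+f(s)/\sqrt{N_{i,s-1}}$. Here $N_{i,s}$ and $\bar\mu_{i,s}$ are the count and the sample mean of arm $i$ after $s$ rounds. Center and scale the $K$ final counts and the $K$ final means. Let $d_T$ be the Kolmogorov distance in $\mathbb R^{2K}$ between this vector and the Gaussian vector predicted by Chen and Lu. We ask whether $d_T$ tends to zero, and how fast.

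### 1.1 Contributions

Theorem 3.1 bounds $d_T$ from both sides, for any fixed number of arms.

**The $K$-armed joint CLT.** The upper bound proves the joint CLT for arbitrary bounded gaps. The gaps may vary with $T$ at unrelated speeds. Bounded third moments replace sub-Gaussian tails.

**The optimal rate.** For sub-Gaussian rewards and at least the standard logarithmic exploration,
$$d_T\asymp 1/f(T)$$
uniformly in the gaps. The lower bound holds on every instance. With a constant exploration level and only third moments,
$$d_T\asymp\min\{1,\ 1/f(T)+\Lambda_T\}.$$
The explicit term $\Lambda_T$ measures the chance that an arm is abandoned too early.

**Pseudo-regret and Wald statistics.** The same upper bounds hold for the pseudo-regret. They also hold for the Wald statistic of any linear combination of the means, uniformly in the coefficients.

### 1.2 Technical overview

We start from the perturbation analysis of Chen and Lu (2025), which linearizes the equations saying that all indices are equal. That analysis evaluates each sample mean at a deterministic fluid count, as does the empirical fluid approximation of Wang et al. (2026). A true count typically differs from the fluid count by a fraction of order $1/f(T)$. Over such a range a standardized mean moves by about $f(T)^{-1/2}$, which is too much for our purpose.

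**A random fixed point.** We instead evaluate each sample mean at the count that the linearized equations themselves produce. After replacing each reward path by its Lipschitz (Pasch–Hausdorff) envelope, we obtain an equation $Y=\Psi(Y)$. The map $\Psi$ is a contraction whose coordinates are independent random functions. The proof then has three steps.

1. The law of $Y$ depends only on the one-point laws of the coordinates of $\Psi$. We show this by replacing one coordinate at a time, as in Lindeberg's method, except that here each replacement is exact. The classical Berry–Esseen theorem then applies to $Y$.
2. A pathwise comparison shows that the algorithm follows the fixed point up to a random error of order $1/f(T)$.
3. An anti-concentration estimate turns this random error into a Kolmogorov bound with no logarithmic loss.

**Additional notation.** We write $|\cdot|$ for the maximum norm and $\Phi,\phi$ for the standard normal distribution function and density. Positive constants $c,C$, including those implied by $O$ and $\asymp$, depend only on the parameters $K,B,\beta$ of Section 2. They may change from line to line.

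**Organization of the paper.** Section 2 gives the model, Section 3 the theorem and Section 4 its consequences. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Preliminary

**The MAB model.** Fix $K\ge2$, $B\ge1$ and $\beta\in[0,1/2)$. Everything else may depend on the horizon $T$. Arm $i$ has i.i.d. rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$ and variance $\sigma_i^2$. Different arms are independent. Order the arms so that $\mu_1\ge\dots\ge\mu_K$, and put
$$\Delta_i=\mu_1-\mu_i,\qquad S_i(m)=\sum_{l\le m}(X_{i,l}-\mu_i).$$

**Assumption 2.1 (Rewards).** For every $i$, we have $\Delta_i\le B$, $\sigma_i\ge1/B$ and $\mathbb E|X_{i,1}-\mu_i|^3\le B$.

**The generalized UCB1 algorithms.** Each arm is first pulled once. At each later time $s\le T$, the algorithm pulls the arm maximizing $I_i(N_{i,s-1},s)$, where
$$I_i(m,s)=\mu_i+\frac{S_i(m)}m+\frac{f(s)}{\sqrt m}.$$
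Ties go to the smallest label.

**Assumption 2.2 (Exploration).** The function $f:[1,\infty)\to[0,\infty)$ is nondecreasing, $f(t)/t^\beta$ is nonincreasing on $[B,\infty)$, and $0<f(T)\le B\sqrt T$.

This covers UCB1, where $f(t)=\sqrt{2\log t}$. It also covers polynomial exploration and constant levels tuned to $T$.

## 3 Main Result

The fluid counts $n_1\ge\dots\ge n_K$ and the fluid level $\ell^\star$ are the unique solution of
$$\mu_i+\frac{f(T)}{\sqrt{n_i}}=\ell^\star\quad(1\le i\le K),\qquad \sum_i n_i=T.$$
Since $n_1\ge T/K$, the assumptions give
$$h_i:=n_i/f(T)^2=(\ell^\star-\mu_i)^{-2}\ge c. \tag{1}$$
As in Chen and Lu (2025), let $V=(W_1,\dots,W_K,Z_1,\dots,Z_K)$, where
$$W_i=\frac{f(T)}{2n_{i\vee2}}(N_{i,T}-n_i),\qquad Z_i=\sqrt{n_i}\,(\bar\mu_{i,T}-\mu_i).$$

Put $r_i=\sqrt{n_i/n_1}$ and $R=\sum_i r_i^3$. Let $A$ be the matrix with rows $A_i$ and entries
$$A_{ij}=\mathbf 1_{\{i=j\}}-r_ir_j^2/R .$$
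Note that $\sum_i r_i^2A_i=0$. Let $M$ be the $2K\times K$ matrix whose rows are $r_2^{-2}A_1,A_2,\dots,A_K$, followed by the rows of the identity. Each row of $M$ has norm between $1/K$ and $K$. For the lower bound, use $M_{12}=-1/R$ and $A_{ii}\ge1/2$ for $i\ge2$.

Let $G$ have independent coordinates $G_i\sim\mathcal N(0,\sigma_i^2)$, and define
$$d_T=\sup_{z\in\mathbb R^{2K}}\big|\mathbb P(V\le z)-\mathbb P(MG\le z)\big|,$$
with inequalities read coordinatewise. Finally, with the decreasing function $\psi(x)=\sqrt{1+x^2}\,e^{-x^2/2}$ on $[0,\infty)$, put
$$\Lambda_T=\max_{2\le k\le K}\ \log(2+h_k)\;\psi\!\left(\frac{f(\sqrt{n_k})}{\sigma_1\vee\sigma_k}\right).$$

**Theorem 3.1 (Joint Berry–Esseen theorem).** *There are constants $c,C>0$, depending only on $K,B,\beta$, such that the following holds under Assumptions 2.1 and 2.2 whenever $f(T)\ge C$.*

*(a) In all cases,*
$$\frac c{f(T)}\ \le\ d_T\ \le\ C\left(\frac1{f(n_K)}+\Lambda_T\right).$$

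*(b) Suppose that $\mathbb Ee^{u(X_{i,1}-\mu_i)}\le e^{v^2u^2/2}$ for all $i$ and $u\in\mathbb R$, and that $f(t)^2\ge2v^2\log t$ for $t\le T$. Then*
$$\frac c{f(T)}\le d_T\le\frac C{f(T)}.$$

*(c) Suppose instead that $f(T)^2-f(\sqrt{n_K})^2\le B$, as holds for every constant $f$. Then*
$$d_T\asymp\min\left\{1,\ \frac1{f(T)}+\Lambda_T\right\}.$$

**Remark 3.1 (UCB1).** Part (b) gives $d_T\asymp1/\sqrt{\log T}$ for UCB1 with 1-sub-Gaussian rewards. If all gaps are at most $T^{-a}$ for a fixed $a>0$, part (a) gives the same order under third moments, with constants that also depend on $a$. Indeed, $f(n_K)$ is then comparable to $f(T)$, and $\Lambda_T$ is polynomially small.

**Remark 3.2 (Part (b) needs a tail condition).** Run UCB1 on two arms with $\Delta_2=1$, $|X_{2,1}-\mu_2|\le1$, and $\mathbb P(X_{1,1}-\mu_1<-x)$ of order $x^{-4}$. If $X_{1,1}-\mu_1<-2-f(3n_2)$, arm 1 is not pulled again up to time $3n_2$. Then $W_2\ge f(T)/2$, so $d_T$ is at least of order $(\log\log T)^{-2}$. Thus $f(n_K)$ cannot be replaced by $f(T)$ in (a). This is the mechanism behind the heavy regret tails of Fan and Glynn (2021).

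## 4 Implications

Let $\varepsilon_T=1/f(T)$ under the hypotheses of Theorem 3.1(b), and $\varepsilon_T=1/f(n_K)+\Lambda_T$ otherwise.

### 4.1 The $K$-armed joint CLT and pseudo-regret

**Corollary 4.1.** *Consider instances indexed by $T$ that satisfy Assumptions 2.1 and 2.2 with the same $K,B,\beta$ and the same $f$. If $f(t)/\sqrt{\log\log t}\to\infty$, then $d_T\to0$. If $\Delta_2$ is bounded away from zero, $f(t)\to\infty$ suffices.*

*Proof.* By (1), $n_K\to\infty$, so $f(n_K)\to\infty$. In the first case, the factor $\psi(\cdot)$ in $\Lambda_T$ is $o(1/\log n_k)$, while $h_k\le n_k$ for large $T$. In the second case, that factor tends to zero and $h_k\le\Delta_2^{-2}$. ∎

If the variances and the ratios $n_i/n_j$, $i\ge j$, converge, then $V$ converges to the Gaussian law proposed in Appendix A of Chen and Lu (2025). For $K=2$ and $\lambda=n_2/n_1$, we have $(1+\lambda^{3/2})A_2G=G_2-\sqrt\lambda\,G_1$. This recovers their Theorem 3.1, with the common sub-Gaussian parameter that its proof uses.

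**Corollary 4.2.** *In the setting of Theorem 3.1, suppose $\Delta_K>0$. Let $\bar R_T=\sum_i\Delta_iN_{i,T}$ be the pseudo-regret, and put*
$$\bar\Delta=\frac{\sum_i n_i^{3/2}\Delta_i}{\sum_i n_i^{3/2}},\qquad s_T^2=\frac4{f(T)^2}\sum_i\sigma_i^2n_i^2(\Delta_i-\bar\Delta)^2 .$$
*Then*
$$\sup_t\Big|\mathbb P\Big(\bar R_T-\sum_i\Delta_in_i\le ts_T\Big)-\Phi(t)\Big|\le C\varepsilon_T .$$

### 4.2 Wald statistics

**Corollary 4.3.** *In the setting of Theorem 3.1,*
$$\sup_{b\in\mathbb R^K\setminus\{0\}}\ \sup_t\left|\mathbb P\left(\frac{\sum_ib_i(\bar\mu_{i,T}-\mu_i)}{(\sum_ib_i^2\sigma_i^2/N_{i,T})^{1/2}}\le t\right)-\Phi(t)\right|\le C\varepsilon_T .$$

For fixed $K$ and bounded gaps, this improves the bound $(\log\log T/\log T)^{1/6}$ of Han et al. (2024) to $(\log T)^{-1/2}$. It also covers non-Gaussian rewards, time-varying exploration and comparisons between arms. Corollaries 4.2 and 4.3 are proved in Appendix A.2.

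## 5 Conclusion

The joint CLT for UCB data holds for any fixed number of arms and all bounded gaps. Under the standard calibration, its error has order exactly $1/f(T)$. We have not tracked the dependence of the constants on $K$. Outside cases (b) and (c) of Theorem 3.1, our upper and lower bounds need not match, and Remark 3.2 shows that the true rate can then depend on the reward tails.

## A Proof of the upper bounds in Theorem 3.1

In both appendices, $f$ without an argument means $f(T)$, which exceeds a large constant. We write $N_i=N_{i,T}$. Increasing $\beta$ weakens Assumption 2.2, so we assume $\beta\ge1/4$. By (1), all fluid counts are large.

### A.1 Helper lemmas

Let $S$ and $\sigma$ belong to any one arm. We use four classical bounds:
$$|\mathbb P(S(m)\le x\sigma\sqrt m)-\Phi(x)|\le Cm^{-1/2}(1+|x|)^{-3}, \tag{2}$$
$$\mathbb P\big(\max_{m\le n}|S(m)|\ge x\big)\le Ce^{-cx^2/n}+Cn/x^3, \tag{3}$$
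$$\mathbb P\big(\exists m\in[a,a']:|S(m)|\ge x\sqrt m\big)\le C\big(1+\log(a'/a)\big)x^{-3}, \tag{4}$$
$$\mathbb P\big(\sup_{m\ge n}|S(m)|/m\ge x\big)\le\sigma^2/(nx^2). \tag{5}$$
In (3)–(5), $x>0$. Bound (2) is the nonuniform Berry–Esseen theorem (Nagaev 1965). Bound (3) follows from (2) and Etemadi's inequality. Summing (3) over dyadic blocks gives (4). Bound (5) is Doob's inequality for the reverse martingale $S(m)/m$.

The next three lemmas are proved in A.4.

**Lemma A.1 (Random fixed points).** *Let $\Psi_1,\dots,\Psi_K:\mathbb R^K\to\mathbb R$ be independent random functions, each $\frac12$-Lipschitz. Let $Y$ be the unique solution of $Y=\Psi(Y)$.*

*(i) The law of $Y$ depends only on the laws of the individual variables $\Psi_i(y)$.*

*(ii) If $|\mathbb P(\Psi_i(y)\le t)-\Phi(t/\sigma_i)|\le\delta$ for all $i,y,t$, then $|\mathbb P(Y\in\mathcal C)-\mathbb P(G\in\mathcal C)|\le2K\delta$ for every open or closed convex set $\mathcal C$.*

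**Lemma A.2 (Boundary crossing).** *Let $g\ge C$, $1\le a\le a'$ and $\lambda=\log(a'/a)\psi(g/\sigma)$. Then*
$$c\min\{1,\lambda\}-C/g\ \le\ \mathbb P\big(\exists m\in[a,a']:S(m)\le-g\sqrt m\big)\ \le\ C\lambda+C/g .$$

We often use that replacing $g$ by $g+O(1/g)$ changes $\psi(g/\sigma)$ by a bounded factor.

For $b\ne0$, let $\mathcal F_i(g,b)$ be the event that $S_i(m)/m+g/\sqrt m>b$ for all $m\ge1$ with $b\sqrt m\le g/4$.

**Lemma A.3.** *For $g\ge C$,*
$$\mathbb P(\mathcal F_i(g,b)^c)\le C/g+C\log(2+1/|b|)\,\psi(g/\sigma_i).$$
*For sub-Gaussian rewards as in Theorem 3.1(b), this probability is also at most $C\log(2+g/|b|)\,e^{-0.255g^2/v^2}$.*

### A.2 Proof of the upper bounds

Set
$$\theta=(1024K)^{-1/(1-2\beta)},\qquad \epsilon=\tfrac14\big(\tfrac12-\beta\big)\sqrt\theta .$$
Then $\sqrt{K\theta}=\theta^\beta/32$, $\theta^\beta\le1/2$ and $\epsilon\le1/(16K)$.

**The fixed point.** For integers $m\in[n_i/2,3n_i/2]$, put $w_i(m)=\frac f2(m/n_i-1)$. Let $\bar w$ be the projection of $w\in\mathbb R$ onto $[-f/4,f/4]$. With extrema taken over these $m$, define
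$$H_i(w)=\max_m\Big\{\frac{S_i(m)}{\sqrt{n_i}}-\epsilon|\bar w-w_i(m)|\Big\},\qquad \underline H_i(w)=\min_m\Big\{\frac{S_i(m)}{\sqrt{n_i}}+\epsilon|\bar w-w_i(m)|\Big\},$$
and $\rho_i=|H_i-\underline H_i|$. Then $H_i$ is $\epsilon$-Lipschitz, $\rho_i$ is $2\epsilon$-Lipschitz, and
$$\big|S_i(m)/\sqrt{n_i}-H_i(w)\big|\le\rho_i(w)+\epsilon|\bar w-w_i(m)|. \tag{6}$$

Write $[\,\cdot\,]$ for projection onto $[-2\sqrt f,2\sqrt f]$, and let
$$\zeta_i(w)=\frac{[H_i(w)]}{\sqrt{1+2\bar w/f}}.$$
Its Lipschitz constant is at most $\sqrt2\,\epsilon+C/\sqrt f\le2\epsilon$. All entries of $A$ lie in $[-1,1]$, so the independent functions $\Psi_i(y)=\zeta_i(A_iy)$ are $\frac12$-Lipschitz. Let $Y$ be their fixed point, and put
$$\eta=C_0\Big(\sum_i\rho_i(A_iY)+\frac{1+|Y|^2}f\Big).$$
The constant $C_0\ge1$ is chosen in A.3.

**Lemma A.4 (One arm).** *For all $w,t,y\in\mathbb R$, $u\ge0$ and $L\ge1$,*
$$|\mathbb P(\zeta_i(w)\le t)-\Phi(t/\sigma_i)|\le C/f, \tag{7}$$
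$$\mathbb P\big(|H_i(w)-y|\le L/f,\ f\rho_i(w)\ge u\big)\le C_Lf^{-1}(1+|y|)^{-6/5}(1+u)^{-6/5}. \tag{8}$$

Lemma A.1 and (7) give, for every open or closed convex $\mathcal C$,
$$|\mathbb P(Y\in\mathcal C)-\mathbb P(G\in\mathcal C)|\le C/f. \tag{9}$$

**Two good events.** Let $\mathcal G$ be the event that $|S_i(m)|\le\sqrt{fn_i}$ for all $i$ and all $m\le3n_i/2$. By (3), $\mathbb P(\mathcal G^c)\le C/f$. On $\mathcal G$ we have $[H_i]=H_i$, $|Y|\le C\sqrt f$ and $1/f\le\eta\le C\sqrt f$.

Call a count $m$ of arm $j$ *low* if $m\le K\theta n_j$. Let $\mathcal L$ be the event that the following two statements hold for every $k\ge2$.

- **(L1)** For all low counts $m$ of arm $k$ and all $s\in[\theta T,T]$,
$$I_k(m,s)>\ell^\star+f/\sqrt{n_k}.$$
- **(L2)** For all low counts $m$ of arm 1 and all $s\in[n_k/2,T]$,
$$I_1(m,s)>\ell^\star+\frac f{\sqrt{n_1}}-\frac{f-f(s)+1/f}{2\sqrt{n_k}}.$$

**Lemma A.5.** $\mathbb P(\mathcal L^c)\le C\varepsilon_T$.

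**Lemma A.6 (Pathwise comparison).** *On $\mathcal G\cap\mathcal L$,*
$$|V-MY|\le C\eta,\qquad \max_i|N_i/n_i-1|\le C(|Y|+\eta)/f .$$

**Lemma A.7 (Anti-concentration).** *If $a\in\mathbb R^K$ and $1/L\le|a|\le L$, then for every $t$,*
$$\mathbb P\big(\mathcal G\cap\{|a\cdot Y-t|\le L\eta\}\big)\le C_L/f .$$

Lemma A.6 is proved in A.3, and the others in A.4.

*Proof of the upper bounds.* On $\mathcal G\cap\mathcal L$, the events $\{V\le z\}$ and $\{MY\le z\}$ can differ only if $|M_kY-z_k|\le C\eta$ for some row $M_k$. By Lemma A.7, this has probability at most $C/f$. The set $\{y:My\le z\}$ is closed and convex, so (9) gives
$$d_T\le C/f+\mathbb P(\mathcal L^c)\le C\varepsilon_T .$$
This proves the upper bounds in (a) and (b). In case (c), $f(n_K)\ge f-B/f$, so the upper bound follows from (a). ∎

*Proof of Corollaries 4.2 and 4.3.* The same argument applies to any statistic that is within $C\eta$ of $a\cdot Y$ on $\mathcal G\cap\mathcal L$, where $a$ is deterministic and $\operatorname{Var}(a\cdot G)=1$.

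For the pseudo-regret, put $b_i=\Delta_in_i$. Then
$$\bar R_T-\sum_i\Delta_in_i=\frac2f\sum_{i\ge2}b_iW_i,\qquad \sum_{i\ge2}b_iA_{ij}=n_j(\Delta_j-\bar\Delta).$$
The block $(A_{ij})_{i,j\ge2}$ has bounded entries and determinant $1/R\ge1/K$. Hence $|b|\le Cfs_T$, and Lemma A.6 gives the required approximation with $a=\frac2{fs_T}\sum_ib_iA_i$.

For the Wald statistic, take $a_i=b_in_i^{-1/2}(\sum_jb_j^2\sigma_j^2/n_j)^{-1/2}$. By Lemma A.6, the statistic equals $(a\cdot Z)\big(1+O((|Y|+\eta)/f)\big)$. This is $a\cdot Y+O(\eta)$, because $(|Y|+\eta)^2/f\le C\eta$ on $\mathcal G$. ∎

### A.3 Proof of Lemma A.6

Work on $\mathcal G\cap\mathcal L$. Define
$$\nu=\frac1R\sum_jr_j^2Y_j,\qquad \tilde N_i=n_i\Big(1+\frac{2A_iY}f\Big),\qquad \tilde\ell=\ell^\star+\frac\nu{\sqrt{n_1}} .$$
Then $Y_i=A_iY+r_i\nu$ and $\sum_i\tilde N_i=T$. Also $\tilde N_i/n_i=1+O(f^{-1/2})$ and $|\nu|\le C\sqrt f$.

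**The indices at counts that are not low.** Let $K\theta n_i<m\le3n_i/2$ and $x=m/\tilde N_i$. We claim that
$$\big|S_i(m)/\sqrt m-\sqrt x\,Y_i\big|\le\sqrt2\,\rho_i(A_iY)+2\epsilon f|x-1|. \tag{10}$$
Suppose first that $m\ge n_i/2$. The fixed point equation reads $\sqrt{n_i}\,H_i(A_iY)=\tilde N_i^{1/2}Y_i$. Hence (6) gives
$$\big|S_i(m)/\sqrt m-Y_i/\sqrt x\big|\le\sqrt2\,\rho_i(A_iY)+\epsilon f|x-1| .$$
Adding $|Y_i|\,|x^{-1/2}-x^{1/2}|\le C\sqrt f\,|x-1|$ proves (10). If $m<n_i/2$, the left side of (10) is $O(\sqrt f)$ and $x\le2/3$, so (10) holds again.

Next,
$$\tilde N_i^{1/2}(\tilde\ell-\mu_i)=\sqrt{1+2A_iY/f}\,(f+r_i\nu)=f+Y_i+O(|Y|^2/f).$$
Write $J_i(m,s)=\sqrt m\,(I_i(m,s)-\tilde\ell)$. For a suitable $C_0$, this expansion and (10) give
$$\big|J_i(m,s)-f(s)+f\sqrt x\big|\le\eta+2\epsilon f|x-1|. \tag{11}$$

Put $q=s/T$. If $\theta\le q\le1$ and $x\le q$, then $f(s)\ge q^\beta f$ and
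$$q^\beta-\sqrt x=q^\beta(1-q^{1/2-\beta})+(\sqrt q-\sqrt x)\ge\sqrt\theta\,\big(\tfrac12-\beta\big)(1-q)+\tfrac12(q-x)\ge4\epsilon(1-x).$$
If $1\le x\le2$, then $\sqrt x-1\ge0.4(x-1)$. Thus (11) yields
$$J_i(m,s)\ge2\epsilon f(1-x)-\eta\qquad\text{if } q\ge\theta\text{ and } x\le q, \tag{12}$$
$$J_i(m,s)\le\eta-\tfrac14f(x-1)-(f-f(s))\qquad\text{if } x\ge1. \tag{13}$$
In (12) and (13), and in the steps below, $f(1-x)$, $f(x-1)$ and $f(1-q)$ are products with $f=f(T)$.

In both steps, $m_j$ is the count of arm $j$ just before the pull at time $s$. We put $x_j=m_j/\tilde N_j$ and evaluate $I_j,J_j$ at $(m_j,s)$. Note that
$$\sum_j\tilde N_j(x_j-q)=-1. \tag{14}$$

**Step 1. Upper bounds on the counts.** Fix $i\ge2$. Suppose that arm $i$ is pulled at a time $s\le T$ with
$$m_i=\Big\lceil\tilde N_i\Big(1+\frac{K\eta}{\epsilon f}\Big)\Big\rceil .$$
Then $s\ge n_i/2$, and (13) gives
$$I_i\le\tilde\ell-\frac{3\eta+f-f(s)}{\sqrt{m_i}} . \tag{15}$$
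No other index exceeds $I_i$. We have $\tilde\ell<\ell^\star+f/\sqrt{n_1}$, $\eta\ge1/f$ and $m_i\le4n_i$. So (L2) shows that $m_1$ is not low. Therefore $s>K\theta n_1\ge\theta T$, and (L1) shows that no count is low.

By (14), some $j\ne i$ satisfies
$$\tilde N_j(q-x_j)\ge\frac{\eta\tilde N_i}{\epsilon f}.$$
Apply (12) to this arm. If $\tilde N_j\le\tilde N_i$ or $x_j\le1/2$, we get $I_j>\tilde\ell$. Otherwise $m_j\ge\tilde N_i/2\ge m_i/4$, and we get $I_j\ge\tilde\ell-2\eta/\sqrt{m_i}$. In either case $I_j>I_i$ by (15), a contradiction.

Since $\eta n_i/f\ge h_i\ge c$, the rounding is absorbed, and
$$N_i\le\tilde N_i+C\eta n_i/f\qquad(i\ge2).$$

**Step 2. Lower bounds on the counts.** Step 1 gives $N_1\ge\tilde N_1-C\eta n_2/f$. Let $s$ be the time at which arm 1 is pulled with $m_1=\min\{N_1-1,\lfloor\tilde N_1\rfloor\}$. Then $1-C\eta/f\le x_1\le1$ and $s\ge n_1/2\ge\theta T$. By (11), every index at this time satisfies
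$$I_j\le I_1\le\tilde\ell+C\eta/\sqrt{n_1}<\ell^\star+f/\sqrt{n_1}.$$
By (L1), no count is low. By Step 1, $m_j\le3n_j/2$ for every $j$. So (11) applies to all arms, and $J_j\le C\eta$ for all $j$.

By (14), some arm has $x_j\le q$. For that arm, (12) gives $1-q\le C\eta/f$. Hence
$$f-f(s)\le(1-q^\beta)f\le C\eta .$$
For any arm with $x_i\le1$, (11) now gives $C\eta\ge J_i\ge(\frac12-2\epsilon)(1-x_i)f-C\eta$. Thus every arm satisfies $N_i\ge m_i\ge\tilde N_i-C\eta n_i/f$.

Using $\sum_iN_i=\sum_i\tilde N_i$ for arm 1, we conclude that
$$|N_i-\tilde N_i|\le C\eta\,n_{i\vee2}/f\qquad(1\le i\le K).$$
This proves the claims about $W$ and about $N_i/n_i$.

Finally, (10) at $m=N_i$ gives $|S_i(N_i)/\sqrt{N_i}-Y_i|\le C\eta$. Multiplying $S_i(N_i)/\sqrt{N_i}$ by $\sqrt{n_i/N_i}$ produces $Z_i$, and changes it by at most $C(|Y|+\eta)^2/f\le C\eta$. ∎

### A.4 Proof of other lemmas

**Proof of Lemma A.1.** (i) It suffices to replace one function, say $\Psi_1$, by another that has the same one-point laws and is independent of the rest. Condition on $\Psi_2,\dots,\Psi_K$.

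For $t\in\mathbb R$, the contraction principle gives a unique point $\gamma(t)$ with $\gamma_1(t)=t$ and $\gamma_j(t)=\Psi_j(\gamma(t))$ for $j\ge2$. Since
$$|\gamma(t)-\gamma(t')|\le\max\big\{|t-t'|,\ \tfrac12|\gamma(t)-\gamma(t')|\big\},$$
the curve $\gamma$ is 1-Lipschitz. We have $Y=\gamma(Y_1)$. The function $t-\Psi_1(\gamma(t))$ is strictly increasing and vanishes at $Y_1$. Therefore
$$\{Y_1\le t\}=\{\Psi_1(\gamma(t))\le t\}.$$
Under the conditioning, $\gamma(t)$ is a fixed vector. So the conditional law of $Y_1$, and hence of $Y$, depends only on the one-point laws of $\Psi_1$.

(ii) Let $\xi$ be uniform on $(0,1)^K$, and let $\Psi_i'(y)$ be the $\xi_i$-quantile of $\Psi_i(y)$. These functions are independent and $\frac12$-Lipschitz, and they have the same one-point laws as the $\Psi_i$. By (i), their fixed point $Y'$ has the law of $Y$. The hypothesis gives $|\Phi(Y_i'/\sigma_i)-\xi_i|\le\delta$.

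Let $Q$ be the image of $\mathcal C$ under $y\mapsto(\Phi(y_i/\sigma_i))_i$. Its volume is $\mathbb P(G\in\mathcal C)$. With $D_k=[-\delta,\delta]^k\times\{0\}^{K-k}$, put
$$Q_k^+=Q+D_k,\qquad Q_k^-=\{x:x+D_k\subset Q\}.$$
Then $\{\xi\in Q_K^-\}\subset\{Y'\in\mathcal C\}\subset\{\xi\in Q_K^+\}$.

The intersection of $Q$ with any axis-parallel box is connected, since it is a continuous image of a convex set. A section of $Q_{k-1}^+$ in direction $k$ is a coordinate projection of such an intersection, so it is an interval. A section of $Q_{k-1}^-$ in direction $k$ is an intersection of intervals, so it is an interval too. Passing from $k-1$ to $k$ therefore changes either volume inside the unit cube by at most $2\delta$. ∎

**Proof of Lemma A.2.** We pass to the Ornstein–Uhlenbeck process, following Darling and Erdős (1956). Counts below $g^{20}$ contribute $O(1/g)$ to the probability, by (4), and $O(1/g)$ to $\lambda$. So we may assume that $a\ge g^{20}$ and that $a$ is an integer.

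Skorokhod's embedding gives $S(m)=\sigma\mathsf B(\tau_m)$, where $\mathsf B$ is a Brownian motion. The increments of $\tau_m$ are i.i.d., with mean 1 and bounded moment of order $3/2$. The von Bahr–Esseen inequality gives $\mathbb E|\tau_m-m|^{3/2}\le Cm$. By Doob's inequality,
$$\mathbb P\big(\max_{m\le2^{l+1}}|\tau_m-m|>2^{0.8l}\big)\le C2^{-0.2l}.$$
On $[0,2^{l+2}]$, all increments of $\sigma\mathsf B$ over times at most $2^{0.8l}+1$ are at most $2^{0.45l}$ in absolute value, except with probability $C2^{0.2l}\exp(-c2^{0.1l})$. Sum over $l$ with $2^{l+1}\ge g^{20}$. With probability at least $1-C/g$,
$$|S(\lfloor t\rfloor)-\sigma\mathsf B(t)|\le t^{0.45}\le\sqrt t/g\qquad\text{for all }t\ge g^{20}.$$

The process $U(t)=-e^{-t/2}\mathsf B(e^t)$ is stationary Gaussian with covariance $e^{-|t|/2}$. Let $p_x(L)=\mathbb P(\sup_{[0,L]}U\ge x)$. Up to $O(1/g)$, the desired probability lies between the values of $p_x(\log(a'/a))$ at $x=(g\pm1/g)/\sigma$.

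Pickands' theorems (Leadbetter et al. 1983, Chapter 12) state that, as $x\to\infty$,
$$p_x(1)\sim\tfrac12x\phi(x),\qquad p_x\Big(\frac2{x\phi(x)}\Big)\to1-e^{-1}.$$
Stationarity gives $p_x(L')\le\lceil L'/L\rceil p_x(L)$. Hence $c\min\{1,L\psi(x)\}\le p_x(L)\le CL\psi(x)$ for $L\ge1$. For $L<1$, both $p_x(L)$ and $\lambda$ are $O(1/g)$. ∎

**Proof of Lemma A.3.** A violation is a count $m$ with $S_i(m)/\sqrt m\le-g+b\sqrt m\le-3g/4$. There are three ranges.

- For $m\le(gb)^{-2}$, apply Lemma A.2 at level $g-1/g$.
- For $(gb)^{-2}<m\le g^2/b^2$, bound (4) gives $C(\log g)/g^3$.
- For $m>g^2/b^2$, a violation requires $b<0$ and $S_i(m)/m\le b$. Bound (5) gives $C/g^2$.

In the sub-Gaussian case, cover $[1,g^2/b^2]$ by $C\log(2+g/|b|)$ intervals $[a,1.1a]$. The maximal inequality for exponential supermartingales bounds the probability of a violation in each by
$$\exp\Big(-\frac{(3g/4)^2}{2.2v^2}\Big)\le e^{-0.255g^2/v^2}.$$
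The same inequality, with parameter $|b|/v^2$, bounds the third range by $e^{-g^2/(2v^2)}$. ∎

**Proof of Lemma A.4.** Drop the index $i$. Choose an integer $m_0\in[n/2,3n/2]$ within 1 of $n(1+2\bar w/f)$. By (1), $|w(m_0)-\bar w|\le C/f$. The definitions give $f\rho(w)\le2\Xi+C$, where
$$\Xi=\max_m\Big\{\frac{|S(m)-S(m_0)|}{\sqrt h}-\frac{\epsilon|m-m_0|}{2h}\Big\}.$$
Suppose that $\Xi>u\ge1$, with the maximum attained at $m$. Take the least $l\ge0$ with $|m-m_0|\le2^luh$. Then $|S(m)-S(m_0)|\ge c2^lu\sqrt h$. Applying (3) forward and backward from $m_0$ gives
$$\mathbb P(\Xi>u)\le C\sum_{l\ge0}\big(e^{-c2^lu}+(2^lu)^{-2}h^{-1/2}\big)\le Cu^{-2}.$$
Consequently,
$$\mathbb P(f\rho(w)\ge u)\le C(1+u)^{-2},\qquad \mathbb E\rho(w)\le C/f. \tag{16}$$

Let $U=S(\lceil n/2\rceil)/\sqrt n$. Write $H(w)=U+D$ and $S(m_0)/\sqrt n=U+D'$. The variables $D,D',\rho(w)$ depend only on later rewards, so they are jointly independent of $U$. By (6), $|D-D'|\le\rho(w)+C/f$. By (1) and (2), $U$ falls in an interval of length $l$ with probability at most $C(l+1/f)$.

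Conditioning on the later rewards and using (16), the laws of $H(w)$ and $S(m_0)/\sqrt n$ are within $C/f$ in Kolmogorov distance. By (2), the latter is within $C/f$ of $\mathcal N(0,\sigma^2(1+2\bar w/f))$. The projection $[\,\cdot\,]$ therefore acts with probability at most $C/f$. This proves (7).

Bound (2) also gives $\mathbb P(|U-z|\le L/f)\le C_Lf^{-1}(1+|z|)^{-3}$ for all $z$. So the left side of (8) is at most
$$C_Lf^{-1}\,\mathbb E\big[(1+|y-D|)^{-3}\mathbf 1_{\{f\rho(w)\ge u\}}\big].$$
We have $|D|\le\max_m|S(m)/\sqrt n-U|+C/f$, so (3) gives $\mathbb P(|D|\ge z)\le C(1+z)^{-3}$ for $z\ge0$. The expectation is therefore at most
$$C\min\{(1+|y|)^{-3},\ (1+u)^{-2}\}.$$
The geometric mean with weights $2/5$ and $3/5$ gives (8). ∎

**Proof of Lemma A.5.** We may assume that $f(n_K)$ is large. This is automatic in case (b), since $v\ge\sigma_1\ge1/B$, and otherwise the claim is trivial when $f(n_K)$ is bounded.

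Fix $k\ge2$. A low count of arm $j$ satisfies $2f\sqrt{m/n_j}\le\theta^\beta f/16$, and $f(\theta T)\ge\theta^\beta f$. So (L1) follows from
$$\mathcal F_k\big(f(\theta T),\ 2f/\sqrt{n_k}\big).$$

For (L2), consider first the times with $f(s)\ge\theta^\beta f$. Put $g=\max\{\theta^\beta f,f(n_k/2)\}$ and $\delta=1/(4f\sqrt{n_k})$. Let $b=2f/\sqrt{n_1}$ if this is at least $\delta$, and let $b=-\delta$ otherwise. Then $b\ge2f/\sqrt{n_1}-2\delta$, and all low counts satisfy $b\sqrt m\le g/4$. So $\mathcal F_1(g,b)$ implies (L2) at these times.

If instead $f(s)<\theta^\beta f$, then $n_k/2\le s<\theta T\le K\theta n_1$. Hence $r_k\le1/16$. Also $f-f(s)\ge f/2$. The right side of (L2) is then at most $\mu_1-f/(8\sqrt{n_k})$, so (L2) follows from
$$\mathcal F_1\big(f(n_k/2),\ -f/(8\sqrt{n_k})\big).$$

In all three events, the parameters satisfy
$$f\ge g\ge f(\theta n_k)\ge\max\{\theta^\beta f(n_K),\ f(\sqrt{n_k})\},\qquad 1/|b|\le Cg^2\sqrt{h_k}.$$
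Since $(\log g)\psi(g/\sigma_j)\le C/g$, Lemma A.3 bounds each failure probability by $C(1/f(n_K)+\Lambda_T)$. In case (b), $g^2\ge2v^2\log(\theta n_k)$. The second bound of Lemma A.3 then gives $C(\log n_k)n_k^{-0.51}\le C/f$, by (1). ∎

**Proof of Lemma A.7.** Constants here may depend on $L$. It suffices to treat each of the $K+1$ terms of $\eta$ separately.

The complement of $\{y:|a\cdot y-t|\le C(1+|y|^2)/f\}$ is a union of two disjoint open convex sets. By (9), we may replace $Y$ by $G$ at a cost of $C/f$. Splitting into the shells $u-1\le|G|<u$ bounds the Gaussian probability by
$$\frac Cf\sum_{u\ge1}u^{K+1}e^{-c(u-1)^2}\le\frac Cf .$$

Now suppose that $\mathcal G$ holds and $|a\cdot Y-t|\le C\rho_j(A_jY)$. Let $y$ be a nearest point to $Y$ in $f^{-1}\mathbb Z^K$. Put $y_i'=y_i\,(1+2\overline{A_iy}/f)^{1/2}$, so that $|y_i'|\ge|y_i|/\sqrt2$. The Lipschitz bounds give
$$|H_i(A_iy)-y_i'|\le C/f\ \text{ for all } i,\qquad f\rho_j(A_jy)\ge cf|a\cdot y-t|-C .$$
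For fixed $y$, the conditions on different arms are independent. By (8) and a union bound, the probability is at most
$$Cf^{-K}\sum_{y\in f^{-1}\mathbb Z^K}(1+f|a\cdot y-t|)^{-6/5}\prod_i(1+|y_i|)^{-6/5}.$$
Sum first over a coordinate $i$ with $|a_i|=|a|$, using only the first factor. This sum is at most $C$. Each of the other $K-1$ coordinates contributes at most $Cf$. The total is at most $C/f$. ∎

## B Proof of the lower bounds in Theorem 3.1

### B.1 The bound $d_T\ge c/f$

Write $n,N,S,\sigma$ for the quantities of arm 2. The variable $W_2$ lies on a lattice of spacing $f/(2n)\le C/f$. The density of $A_2G$ is bounded below near zero. Hence
$$d_T\ge cf/n. \tag{17}$$

For a second bound, we continue the reward sequence past the experiment, in the spirit of Wald's identity. Let $p=\lceil3n\rceil$. The event $\{N=m\}$ is determined by the first $m$ rewards of arm 2 and the rewards of the other arms. So we may apply (2) to $S(p)$, and also to $S(p)-S(N)$ given $(N,S(N))$.

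Let $E=\{|W_2|\le f^{1/4}\}$. Then $\mathbb P(E^c)\le2d_T+Cf^{-2}$. Computing $\mathbb P(S(p)\ge0)$ in both ways gives
$$\frac12=\mathbb E\Big[\Phi\Big(\frac{S(N)}{\sigma\sqrt{p-N}}\Big);E\Big]+O(d_T+n^{-1/2}+f^{-2}).$$
Put $u=Z_2/(\sigma\sqrt2)$ and $\omega=2W_2/f$, so that $N=n(1+\omega)$. On $E$,
$$\frac{S(N)}{\sigma\sqrt{p-N}}=\frac{u(1+\omega)}{\sqrt{1-\omega/2+O(1/n)}}=u\Big(1+\frac54\omega+O(f^{-3/2})\Big).$$
The first two derivatives of $\alpha\mapsto\Phi(\alpha u)$ are bounded near $\alpha=1$, uniformly in $u$. Let $\widehat W$ be the projection of $W_2$ onto $[-f^{1/4},f^{1/4}]$. Taylor's formula gives
$$\frac12=\mathbb E\Phi(u)+\frac5{2f}\,\mathbb E[\widehat Wu\phi(u)]+O(d_T+n^{-1/2}+f^{-3/2}).$$

Replace $(W_2,Z_2)$ by $(A_2G,G_2)$. By integration by parts, the first expectation changes by at most $d_T$ and the second by at most $Cf^{1/4}d_T$. After the replacement, the first equals $1/2$ by symmetry. The second equals
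$$\sqrt2\,\sigma A_{22}\,\mathbb E[u^2\phi(u)]+O(1/f)\ge c,$$
because $A_{22}\ge1/2$. Thus, for large $f$,
$$d_T\ge c/f-Cn^{-1/2}. \tag{18}$$
If $n/f^2$ exceeds a sufficiently large constant, (18) gives $d_T\ge c/f$. Otherwise (17) does. ∎

### B.2 The lower bound in (c)

By B.1, we may assume $\Lambda_T\ge1/f$. Let $k$ attain the maximum in $\Lambda_T$, and put $n=n_k$. Write $\{i,j\}=\{1,k\}$ with $\sigma_i\ge\sigma_j$. Put $\psi_i=\psi(f/\sigma_i)$ and $\psi_j=\psi(f/\sigma_j)$, so that $\psi_i\ge\psi_j$.

The hypothesis gives $f(s)\ge f-B/f$ for $s\ge\sqrt n$. Hence $\Lambda_T\le C\psi_i\log n$, and so $\log n\ge e^{cf^2}$. We will prove that
$$\mathbb P\big(\min\{N_i,N_j\}\le n^{3/4}\big)\ge c\min\{1,\Lambda_T\}-C/f. \tag{19}$$
On this event, $W_1$ or $W_k$ is at most $-f/4$. So (19) gives $d_T\ge c\min\{1,\Lambda_T\}-C/f$. Together with B.1, this proves (c).

**Blocking.** For an arm $p\in\{i,j\}$, call a count $m$

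- a *trap* if $m\ge\sqrt n$ and $S_p(m)\le-(f+1/f)\sqrt m$;
- a *dip* if $S_p(m)\le-(f-B/f)\sqrt m$.

Fix $a\le n^{3/4}$. We claim that, outside an event of probability $C/f^2$, the following holds.

> $(\ast)$ An arm whose count is a trap $m\le a$ is not pulled while the other arm's count is not a dip or is at least $f^4a$.

Let $p$ be the trapped arm and $p'$ the other one. We have $|\mu_p-\mu_{p'}|\le f/\sqrt n\le1/(2f\sqrt a)$. So the index of $p$ is at most $\mu_{p'}-1/(2f\sqrt a)$. The current time exceeds $\sqrt n$. Hence, if the count of $p'$ is not a dip, its index exceeds $\mu_{p'}$. By (5), except with probability $C/f^2$, the index of $p'$ exceeds $\mu_{p'}-1/(2f\sqrt a)$ at all counts from $f^4a$ on. This proves the claim.

Let $c_1>0$ be a small constant.

**Case 1: $\psi_j\log n\le c_1$.** By Lemma A.2, arm $j$ has no dip in $[1,n]$ with probability at least $1/2$. Independently, arm $i$ has a trap in $[\sqrt n,n^{3/4}]$ with probability at least $c\min\{1,\Lambda_T\}-C/f$. Since $f^4n^{3/4}\le n$, statement $(\ast)$ with $a=n^{3/4}$ gives (19).

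**Case 2: $\psi_j\log n>c_1$.** Put $\kappa=c_1/(40\psi_j)$ and $b_l=\lceil\sqrt n\,e^{l\kappa}\rceil$ for $0\le l\le6$. Then $b_{l+1}\ge f^5b_l$ and $b_6\le n^{3/4}$.

Let $F$ be the event that arm $j$ reaches count $b_0$ by time $T$, and does so while the count of arm $i$ is below $b_3$. It is determined by the first $b_0$ rewards of $j$, the first $b_3$ rewards of $i$, and the rewards of the remaining arms. Let $D$ be the event that arm $j$ has no dip in $[b_0,b_6]$. By Lemma A.2, $\mathbb P(D)\ge3/4$ when $c_1$ is small. Define also
$$E_j=\{\exists m\in[b_1,b_2-b_0]:\ S_j(b_0+m)-S_j(b_0)\le-(f+4/f)\sqrt m\},$$
$$E_i=\{\exists m\in[b_4,b_5-b_3]:\ S_i(b_3+m)-S_i(b_3)\le-(f+4/f)\sqrt m\}.$$
By Lemma A.2 and $\psi_i\ge\psi_j$, both events have probability at least $c$. The event $E_j$ is independent of $F$, and $E_i$ is independent of $F\cap D$.

Outside an event of probability $C/f^2$, we have $|S_j(b_0)|\le f\sqrt{b_0}$ and $|S_i(b_3)|\le f\sqrt{b_3}$, and $(\ast)$ holds for $a=b_2$ and $a=b_5$. Assume all of this. On $E_j$, the witness $m$ is at least $f^4b_0$, so
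$$S_j(b_0+m)\le-(f+3/f)\sqrt m\le-(f+1/f)\sqrt{b_0+m}.$$
Thus arm $j$ has a trap in $[b_1,b_2]$. In the same way, on $E_i$, arm $i$ has a trap in $[b_4,b_5]$.

- On $F^c\cap E_j$, if arm $j$ reaches its trap, arm $i$ already has count at least $b_3\ge f^4b_2$. Hence $N_j\le b_2$.
- On $F\cap D\cap E_i$, if arm $i$ reaches its trap, arm $j$ already has count at least $b_0$. From then on, that count is not a dip or is at least $b_6\ge f^4b_5$. Hence $N_i\le b_5$.

The probability in (19) is therefore at least
$$c\max\{\mathbb P(F^c),\ \mathbb P(F)-1/4\}-C/f^2\ge c/4-C/f^2 .$$
This proves (19) and completes the proof of Theorem 3.1. ∎
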